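# Homogeneity versus convexity in Unbalanced Regularized Optimal Transport, with an application to Optimal Transport with Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard entropic regularization of unbalanced Optimal Transport (OT) is convex in each input measure, but it is not 1-homogeneous. Lacombe introduced a homogeneous model with the same values on probability measures and asked whether convexity can be recovered. We study all 1-homogeneous, separately convex functionals that reproduce the entropic cost at a prescribed mass. They exist for all compact metric spaces, continuous costs and masses if and only if the marginal penalty satisfies a local Dini condition.

For the Total Variation penalty and the quadratic cost, none exists at unit mass on a convex domain whose diameter exceeds the cut-off distance. In that setting, for small regularization $\varepsilon$, reproducing the cost within $\eta\ll\varepsilon$ forces a deviation of order $\varepsilon\log(\varepsilon/\eta)$ from Lacombe's model at nearby masses. An explicit model achieves this order for every penalty. For OT with boundary, we exhibit a rectangle where the same trade-off applies to the Sinkhorn divergence: reproducing it exactly at unit total persistence is incompatible with convergence to the unregularized cost.

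## 1 Introduction

Unbalanced Optimal Transport [11] compares measures of different masses by replacing the marginal constraints of Kantorovich's problem with penalties. Its value is 1-homogeneous, so the unit of mass plays no role. It is also convex, so fitting a measure to data or computing a barycenter is a convex problem. Both properties hold as well for the Optimal Transport with Boundary of Figalli and Gigli [8].

Entropic regularization [6, 4] makes these problems accessible to the Sinkhorn algorithm. Séjourné et al. [12] showed that the regularized cost and, for positive definite kernels, its Sinkhorn divergence remain convex in each argument. Lacombe [10] observed that homogeneity is lost, most visibly for penalties with a cut-off, such as the Total Variation (TV) and transport with boundary. His Homogeneous Unbalanced Regularized OT (HUROT) model restores it without changing the values on probability measures. He noted that convexity is then no longer guaranteed, and asked for a convex reparametrization or for convexity along other interpolations [10, §6]. Other regularizations have been studied since [2], but to our knowledge these questions have remained open.

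One might hope to repair HUROT with a better normalization of the reference measure or a suitable mass bias. Our lower bounds cover all such repairs. They assume only homogeneity, separate convexity and closeness to the entropic model at one mass.

The closest analytic result we know concerns Tartar's problem on the traces $g(t)=F(t,t)$ of separately convex functions on $\mathbb R^2$. Kurka and Pokorný [9] proved that semiconvex functions with a Dini modulus are traces, and characterized the concave traces. Our construction uses a function of this type. Our obstruction has a different source, since homogeneity makes the trace on equal masses linear. It comes from the bilinear interaction between the shapes of the two measures.

### Outline and Contributions

- Section 2 recalls the two regularized models.
- Section 3 proves the obstructions. For TV and the quadratic cost, we obtain non-existence and, for small $\varepsilon$, the lower bound $\varepsilon\log(\varepsilon/\eta)$ on convex domains wider than the cut-off (Theorem 3.3). For this penalty and cost and small $\varepsilon$, we also answer Lacombe's questions negatively (Proposition 3.4). For general penalties, we show that a Dini condition is necessary, by an example in a Hilbert space (Theorem 3.6).
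- Section 4 builds a homogeneous, separately convex model. It matches the logarithmic bound with universal constants (Theorem 4.3) and shows that the Dini condition is sufficient (Theorem 4.4).
- Section 5 treats transport with boundary, for measures on a fixed compact part of a rectangle. Homogeneous, separately convex functionals within $\eta_\varepsilon\to0$ of the Sinkhorn divergence at unit total persistence can converge to the Figalli–Gigli cost if and only if $\varepsilon\log(1/\eta_\varepsilon)\to0$ (Theorem 5.1).

## 2 Background

### 2.1 Definitions and notation

Until Section 5, $\Omega$ is a compact metric space and $c\ge0$ is a continuous symmetric cost. We write $\mathcal M$ for the non-null, finite, non-negative measures on $\Omega$ and $\mathcal P$ for the probability measures. The masses of $\alpha,\beta\in\mathcal M$ are always denoted by $a=m(\alpha)$ and $b=m(\beta)$. The letters $\mu,\nu$ denote measures of unit mass.

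An *entropy function* is a convex, lower semicontinuous $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(1)=0$ and, as in [10], $\varphi(0)<\infty$. It is extended by $+\infty$ to negative arguments. It defines $D_\varphi(\gamma|\alpha)=\int\varphi(\mathrm d\gamma/\mathrm d\alpha)\,\mathrm d\alpha$. The choice $p\log p-p+1$ gives $\mathrm{KL}$, and $\rho|1-p|$ with $\rho>0$ gives the TV penalty. We set
$$\psi(t)=-\varphi^*(-t)=\inf_{p\ge0}\big(\varphi(p)+pt\big).$$
This function is concave and non-decreasing, with $\psi(0)=0$ and $\psi(t)\le\min(t,\varphi(0))$. Moreover, $p$ is a supergradient of $\psi$ at $t$ exactly when $-t\in\partial\varphi(p)$.

### 2.2 The standard and the homogeneous models

The standard model and its dual [4, 12] are
$$\begin{aligned}\mathrm{OT}_\varepsilon(\alpha,\beta)&=\inf_{\pi\ge0}\ \langle c,\pi\rangle+D_\varphi(\pi_1|\alpha)+D_\varphi(\pi_2|\beta)+\varepsilon\,\mathrm{KL}(\pi|\alpha\otimes\beta)\\&=\sup_{f,g\in\mathcal C(\Omega)}J_{f,g}(\alpha,\beta),\end{aligned}\tag{2.1}$$
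where
$$J_{f,g}(\alpha,\beta)=\langle\psi(f),\alpha\rangle+\langle\psi(g),\beta\rangle-\varepsilon\langle e^{(f\oplus g-c)/\varepsilon}-1,\alpha\otimes\beta\rangle .$$
The dual shows that $\mathrm{OT}_\varepsilon$ is *biconvex*, that is, convex in each argument. Substituting $z\pi$ for $\pi$ shows that changing the unit of mass shifts the cost, written here as a superscript:
$$\tfrac1z\mathrm{OT}^{c}_\varepsilon(z\alpha,z\beta)=\mathrm{OT}^{c-\varepsilon\log z}_\varepsilon(\alpha,\beta)+\varepsilon(z-1)ab.\tag{2.2}$$

The HUROT cost [10, §4] replaces the KL term in (2.1) by $\mathrm{KL}(\pi|\alpha\otimes\beta/\sqrt{ab})+\frac12(\sqrt a-\sqrt b)^2$. Equivalently,
$$\mathrm{OT}^{[H]}_\varepsilon(\alpha,\beta)=\sqrt{ab}\ \mathrm{OT}_\varepsilon\Big(\frac{\alpha}{\sqrt{ab}},\frac{\beta}{\sqrt{ab}}\Big)+\frac\varepsilon2(\sqrt a-\sqrt b)^2.\tag{2.3}$$
Its Sinkhorn divergence is
$$\mathrm{Sk}^{[H]}_\varepsilon(\alpha,\beta)=\mathrm{OT}^{[H]}_\varepsilon(\alpha,\beta)-\tfrac12\mathrm{OT}^{[H]}_\varepsilon(\alpha,\alpha)-\tfrac12\mathrm{OT}^{[H]}_\varepsilon(\beta,\beta).$$
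The next two elementary estimates are proved in the appendix.

**Lemma 2.1.** *For every $z>0$,*
$$\tfrac1z\mathrm{OT}_\varepsilon(z\alpha,z\beta)\le\mathrm{OT}_\varepsilon(\alpha,\beta)+\varepsilon(z-1)ab+\varepsilon(a+b+ab)\log_+\tfrac1z .$$

**Lemma 2.2.** *For TV and the quadratic cost on a compact set $\Omega\subset\mathbb R^d$, there is $C$ such that, for $\varepsilon\le\frac12$,*
$$0\le\mathrm{OT}^{[H]}_\varepsilon(\alpha,\beta)-\mathrm{OT}_0(\alpha,\beta)\le C(a+b)\,\varepsilon\log\tfrac1\varepsilon .$$

**Definition 2.3.** A functional $H:\mathcal M\times\mathcal M\to\mathbb R$ is *homogeneous biconvex* (HB) if it is biconvex and $H(z\alpha,z\beta)=zH(\alpha,\beta)$ for all $z>0$. The *price of convexity at accuracy $\eta$* is
$$L_\varepsilon(\eta)=\inf\Big\{\sup_{a,b\in[1/2,2]}\big|H-\mathrm{OT}^{[H]}_\varepsilon\big|(\alpha,\beta)\ :\ H\text{ is HB},\ \ |H-\mathrm{OT}_\varepsilon|\le\eta\text{ on }\mathcal P\times\mathcal P\Big\}.$$

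No continuity, symmetry or variational form is required of $H$.

## 3 Obstructions to convexity in homogeneous models

### 3.1 Bilinear interaction creates curvature in the mass

Fix an HB functional $H$. For $0<|\tau|\le\frac12$, set
$$D_\tau(\mu,\nu)=\frac{H(\mu,(1+\tau)\nu)-H(\mu,\nu)}{\tau},\qquad \Delta_\tau=D_\tau-D_{-\tau}.$$
By convexity, $D_\tau$ is non-decreasing in $\tau$. In particular, $\Delta_\tau\ge0$ for $\tau>0$.

**Lemma 3.1.** *Let $\mu_s=\mu+s\xi$ and $\nu_t=\nu+t\zeta$ be probability measures for $|s|,|t|\le3$. Suppose that $|H(\mu_s,\nu_t)-P(s,t)|\le\eta$ on this square, where $P(s,t)-\sigma st$ is affine. Then, for $0<\tau\le\frac12$,*
$$\Delta_{\tau/16}(\mu,\nu)\le\Delta_\tau(\mu,\nu)-|\sigma|+32\eta/\tau.\tag{3.1}$$
*Consequently, for every integer $n\ge0$,*
$$\Delta_\tau(\mu,\nu)\ge n|\sigma|-\tfrac52\,16^n\eta/\tau.\tag{3.2}$$

**Lemma 3.2.** *Let $\mu=\frac23\mu'+\frac13\mu''$ and $\nu=\frac23\nu'+\frac13\nu''$, all six being probability measures. Suppose that, on the product of segments $[\mu',\mu'']\times[\nu',\nu'']$, $H$ is within $\eta$ of a sum $\ell(\alpha)+\ell'(\beta)$ of linear forms. Then, for $0<\tau\le\frac12$,*
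$$\Delta_{\tau/4}(\mu,\nu)\le\Delta_\tau(\mu',\nu')+16\eta/\tau .$$

The first lemma follows a loop in the space of shapes, halving the mass difference at each step. Each turn uses up $|\sigma|$ of the curvature $\Delta$, at every scale. This accumulation is in the spirit of the staircase laminates of [5] and of [9, §4]. The second lemma lets us move the base point between loops.

*Proof of Lemma 3.1.* The map $(\alpha,b)\mapsto H(\alpha,b\nu)=bH(\alpha/b,\nu)$ is the perspective of a convex function, hence jointly convex. Together with convexity in the second argument, this gives, for probability measures and either sign of $\tau$,
$$H(\mu,(1+\tfrac\tau2)\nu)\le\tfrac12H(\mu',(1+\tau)\nu)+\tfrac12H(2\mu-\mu',\nu),\tag{3.3}$$
$$H(\mu,(1+\tfrac\tau2)\nu)\le\tfrac12H(\mu,(1+\tau)\nu')+\tfrac12H\big(\mu,(2+\tau)\nu-(1+\tau)\nu'\big),\tag{3.4}$$
whenever the measures on the right are non-negative.

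Take $\tau>0$ and put $d_\tau(s,t)=[H(\mu_s,(1+\tau)\nu_t)-P(s,t)]/\tau$. For $s,s',t,t'\in\{0,1\}$, the numbers $2s-s'$ and $(2+\tau)t-(1+\tau)t'$ lie in $[-3,3]$. Since $P$ is affine in each variable, (3.3) and (3.4) become
$$\begin{aligned}d_{\tau/2}(s,t)&\le d_\tau(s',t)+\eta/\tau,\\ d_{\tau/2}(s,t)&\le d_\tau(s,t')+P(s,t)-P(s,t')+\eta/\tau .\end{aligned}$$
Apply these inequalities along the four sides of the unit square, starting and ending at $(0,0)$. The increments of $P$ add up to $\sigma$ in one orientation and to $-\sigma$ in the other. Hence
$$d_{\tau/16}(0,0)\le d_\tau(0,0)-|\sigma|+15\eta/\tau .$$
As $|D_\tau(\mu,\nu)-d_\tau(0,0)|\le\eta/\tau$, we get $D_{\tau/16}\le D_\tau-|\sigma|+32\eta/\tau$. Since $D_{-\tau/16}\ge D_{-\tau}$, this proves (3.1). Iterating and using $\Delta\ge0$ gives (3.2). ∎

*Proof of Lemma 3.2.* Subtracting $\ell+\ell'$ changes neither the HB property nor $\Delta$, so we may assume $\ell=\ell'=0$. Apply (3.4) with $\pm\tau/2$, then (3.3) with $\pm\tau$. The auxiliary measures lie in the two segments, so
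$$H(\mu,(1\pm\tfrac\tau4)\nu)\le\tfrac14H(\mu',(1\pm\tau)\nu')+\tfrac34\eta .$$
Add the two inequalities and use $|H(\mu,\nu)|\le\eta$ and $|H(\mu',\nu')|\le\eta$. This gives $\frac\tau4\Delta_{\tau/4}(\mu,\nu)\le\frac\tau4\Delta_\tau(\mu',\nu')+4\eta$. ∎

### 3.2 The TV case

In this subsection, $\varphi(p)=\rho|1-p|$, the set $\Omega\subset\mathbb R^d$ is compact, and $c(x,y)=\|x-y\|^2$. The cut-off distance is $\sqrt{2\rho}$.

**Theorem 3.3.** *Suppose that $\Omega$ is convex and $\operatorname{diam}\Omega>\sqrt{2\rho}$.*

1. *For every $\varepsilon>0$, no HB functional equals $\mathrm{OT}_\varepsilon$ on $\mathcal P\times\mathcal P$.*
2. *There is $\varepsilon_0>0$ such that, for $0<\eta\le\varepsilon\le\varepsilon_0$,*
$$L_\varepsilon(\eta)\ge\frac{\varepsilon}{400}\log_{16}\frac\varepsilon\eta-2\varepsilon .$$

*Proof.* Put $\ell=\sqrt{2\rho}$ and $r_0=(\operatorname{diam}\Omega-\ell)/2$. For $0<r\le r_0$, choose collinear points $x_1,x_0,y_0,y_1$ of $\Omega$ with successive gaps $r,\ell,r$. Set
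$$\mu_s=(\tfrac12+\tfrac s6)\delta_{x_0}+(\tfrac12-\tfrac s6)\delta_{x_1},$$
and define $\nu_t$ in the same way on $y_0,y_1$.

On these points, $k=e^{(2\rho-c)/\varepsilon}$ satisfies $k(x_i,y_j)\le1$. The marginals of the plan $k\,\mu_s\otimes\nu_t$ are therefore dominated by $\mu_s$ and $\nu_t$. This plan and the potentials $f=g=\rho$ give the same value in (2.1), so
$$\mathrm{OT}_\varepsilon(\mu_s,\nu_t)=2\rho+\varepsilon-\varepsilon\langle k,\mu_s\otimes\nu_t\rangle .$$
This is a function $P$ as in Lemma 3.1, with
$$\sigma=-\frac\varepsilon{36}\Big(1-2e^{-(2\ell r+r^2)/\varepsilon}+e^{-(4\ell r+4r^2)/\varepsilon}\Big).$$
The bracket is analytic in $r$ and tends to $1$ at infinity, so it is non-zero for some $r\in(0,r_0]$. With $\eta=0$, inequality (3.2) then fails for large $n$. This proves the first claim.

For $\varepsilon\le\varepsilon_0=\ell r_0$ and $r=r_0$, we have $|\sigma|\ge\varepsilon(1-2e^{-2})/36\ge\varepsilon/50$. Let $H$ be a competitor in Definition 2.3. Taking $n=\lfloor\log_{16}(\varepsilon/\eta)\rfloor$ in (3.2) gives
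$$\Delta_{1/2}(\mu_0,\nu_0)\ge n\varepsilon/50-5\varepsilon .$$
On the other hand, comparison with $\mathrm{OT}_0$ and with the null plan gives
$$\rho(1+b)\le\mathrm{OT}^{[H]}_\varepsilon(\mu_0,b\nu_0)\le(\rho+\tfrac\varepsilon2)(1+b).$$
If $H$ is within $L$ of $\mathrm{OT}^{[H]}_\varepsilon$ for masses in $[\frac12,2]$, it follows that $\Delta_{1/2}(\mu_0,\nu_0)\le8L+4\varepsilon$. The two bounds on $\Delta_{1/2}$ yield the second claim. ∎

One could instead keep HUROT and change the way measures are interpolated. For small $\varepsilon$, this fails too.

**Proposition 3.4.** *Let $x_0\ne x_1$ belong to $\Omega$, and let $G$ be $\mathrm{OT}^{[H]}_\varepsilon$ or $\mathrm{Sk}^{[H]}_\varepsilon$. For all sufficiently small $\varepsilon$, no $\alpha\in\mathcal M$ satisfies*
$$G(\alpha,\beta)\le\tfrac12G(\delta_{x_0},\beta)+\tfrac12G(4\delta_{x_1},\beta)\qquad\text{for all }\beta\in\mathcal M.\tag{3.5}$$
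*Hence no map $\Psi$ from a convex set onto $\mathcal M$ makes all the functions $G(\Psi(\cdot),\beta)$ convex. Nor is there a curve from $\delta_{x_0}$ to $4\delta_{x_1}$ along which all the $G(\cdot,\beta)$ are convex.*

*Proof.* Suppose that $\alpha_\varepsilon$ satisfies (3.5) along a sequence $\varepsilon\to0$. By Lemma 2.2, $|G-\mathrm{OT}_0|\le o(1)(a+b)$ uniformly. Letting $\beta\to0$ gives $m(\alpha_\varepsilon)\le\frac52+o(1)$. Extract a weak limit $\bar\alpha$, of mass $\bar a\le\frac52$.

For $a\le4$, one has $\mathrm{OT}_0(\alpha,4\delta_{x_1})=\rho(4-a)+\langle\min(c(\cdot,x_1),2\rho),\alpha\rangle$. Put $\bar c=\min(c(x_0,x_1),2\rho)$. Testing (3.5) with $\beta=4\delta_{x_1}$ yields
$$\rho(\tfrac52-\bar a)\le\bar c\,\big(\tfrac12-\bar\alpha(\{x_0\})\big).\tag{3.6}$$

Next fix $\varepsilon$ and $\alpha$, and take $\beta=b\delta_{x_0}$ with $b\to\infty$. The plan $e^{-c/\varepsilon}\alpha\otimes\beta/\sqrt{ab}$ minimizes the sum of the transport and entropic terms. For large $b$, it satisfies $\pi_1\ge\alpha$ and $\pi_2\le\beta$, so its TV terms take their least possible value $\rho(b-a)$. Thus
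$$\mathrm{OT}^{[H]}_\varepsilon(\alpha,b\delta_{x_0})=\rho(b-a)+\tfrac\varepsilon2(a+b)-\varepsilon\sqrt{b/a}\,\langle e^{-c(\cdot,x_0)/\varepsilon},\alpha\rangle .$$
Terms depending only on $\beta$ cancel in (3.5). Comparing the coefficients of $\sqrt b$ gives $\langle e^{-c(\cdot,x_0)/\varepsilon},\alpha_\varepsilon\rangle\ge\frac12\sqrt{m(\alpha_\varepsilon)}$. The integrand decreases to the indicator of $\{x_0\}$ as $\varepsilon\to0$, so $\bar\alpha(\{x_0\})\ge\frac12\sqrt{\bar a}$.

The left side of (3.6) is non-negative, which forces $\bar a\le1$. It is then at least $\frac32\rho$, whereas the right side is at most $\rho$. ∎

### 3.3 General penalties: a Dini condition

The exact bilinearity in Theorem 3.3 comes from an affine piece of $\varphi$. We now measure how close $\varphi$ comes to having one.

**Definition 3.5.** For $N\ge2$, let
$$\Gamma_N=\{(p,q):q\in\partial\varphi(p),\ \tfrac1N\le p\le N,\ |q|\le N\},$$
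$$\omega_N(\tau)=\sup\{|p-p'|:(p,q),(p',q')\in\Gamma_N,\ |q-q'|\le\tau\}.$$
We say that $\varphi$ satisfies **(D)** if $\int_0^1\omega_N(\tau)\,\frac{\mathrm d\tau}\tau<\infty$ for every $N$.

Thus (D) is local Dini continuity of the inverse of $\varphi'$. It holds for KL and fails for TV. Smoothness and strict convexity do not decide it. For instance, if $\varphi''(p)=\exp(-|p-\frac12|^{-\gamma})$ with $\gamma>0$, then $\omega_N(\tau)\asymp(\log\frac1\tau)^{-1/\gamma}$ as $\tau\to0$. In this family, (D) holds exactly when $\gamma<1$.

**Theorem 3.6.** *Suppose that (D) fails, and let $\varepsilon>0$. There are $\lambda>0$ and a compact subset $\Omega$ of a Hilbert space such that, for the quadratic cost, no HB functional equals $\mathrm{OT}_\varepsilon$ on all pairs with $a=b=\lambda$. One can take $\lambda=1$ if, for some $N$, the integral still diverges when $\Gamma_N$ is restricted to $p\le1-\frac1N$.*

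The converse is Theorem 4.4. The intervals on which $\varphi$ is nearly affine may move as the scale decreases. The proof therefore places a pair of points at each scale and uses Lemma 3.2 to pass from one pair to the next.

*Proof.* **Nearly affine intervals.** Fix $N$ for which the integral diverges, and set $\tau_j=64^{-j}$ for $j\ge1$. By monotonicity, $\sum_j\omega_N(\tau_j^2)=\infty$. Choose $0<r_j\le\omega_N(\tau_j^2)/(4N)$ with $r_j\to0$ and $\sum_j r_j=\infty$. We may take $\sup_jr_j$ as small as we wish.

Taking midpoints of pairs that realize at least half of $\omega_N(\tau_j^2)$, we find $(p_j,q_j)\in\Gamma_N$ such that
$$0\le\varphi(p)-\varphi(p_j)-q_j(p-p_j)\le N\tau_j^2\qquad\text{whenever }|p-p_j|\le r_jp_j.\tag{3.7}$$
Put $\bar p=\frac1{2N}$, $p_0=\bar p/2$ and $r_0=0$, and pick $q_0\in\partial\varphi(p_0)$. For $j\ge0$, define
$$R_j=-q_j+\tfrac\varepsilon2\log(\lambda\bar p/p_j^2).$$
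These numbers are bounded. For $\lambda$ large in terms of $N$ and $\varepsilon$, they are all at least $1$.

Under the additional hypothesis, divide $[\frac1N,1-\frac1N]$ into finitely many intervals $[p_-,p_+]$ with $p_+^2<p_-$. The modulus is at most the sum of the moduli of these pieces, so the integral diverges on one of them. Choose the $p_j$, $j\ge1$, in that piece, and take $\bar p\in(p_+^2,p_-)$ instead. Since all $q_j\le0$, the choice $\lambda=1$ gives $R_j\ge\frac\varepsilon2\log(\bar p/p_+^2)>0$. The rest of the proof is the same in both cases.

**The ground space.** Take unit vectors $e,e'$ and planes $E_0,E_1,\dots$, all mutually orthogonal. Define $s_j,t_j,u_j\ge0$ by
$$\tanh(2s_j^2/\varepsilon)=r_j,\qquad e^{2t_j^2/\varepsilon}=\cosh(2s_j^2/\varepsilon),\qquad u_j^2+s_j^2+t_j^2=R_j .$$
This is possible when $\sup_j r_j$ is small. Set
$$x_j^\pm=u_je+(\pm s_j,t_j)_{E_j},\qquad y_j^\pm=u_je'+(\pm s_j,-t_j)_{E_j}.$$
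The closure $\Omega$ of these points is compact, because $s_j,t_j\to0$.

By (2.2), we may work with probability measures and the cost $\tilde c=c-\varepsilon\log\lambda$. Let $f(x_j^\pm)=g(y_j^\pm)=-q_j$ and $k=e^{(f\oplus g-\tilde c)/\varepsilon}$. For signs $\iota,\iota'$, the definitions give
$$k(x_i^\iota,y_j^{\iota'})=\frac{p_ip_j}{\bar p}\big(1+\iota\iota'r_j\mathbf 1_{i=j}\big).$$
Let $\mu$ and $\nu$ be finitely supported on the $x$'s and the $y$'s respectively, and consider the plan $k\,\mu\otimes\nu$. Its primal value exceeds $J_{f,g}(\mu,\nu)$ by
$$\int\big[\varphi(p(x))-\varphi(p_i)-q_i(p(x)-p_i)\big]\,\mathrm d\mu(x)\ +\ \text{the symmetric term in }\nu,\tag{3.8}$$
where $p(x)=\int k(x,\cdot)\,\mathrm d\nu$ and $i$ is the index of $x$.

Call $\mu$ *neutral* if it gives equal weights to $x_i^+$ and $x_i^-$ for all $i$, and $\sum_ip_i\,\mu(\{x_i^+,x_i^-\})=\bar p$. Define neutral $\nu$ likewise. Neutral measures form convex sets. For a neutral pair, $p(x_i^\pm)=p_i$ and (3.8) vanishes, so
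$$\mathrm{OT}^{\tilde c}_\varepsilon(\mu,\nu)=\langle\psi(f),\mu\rangle+\langle\psi(g),\nu\rangle+\varepsilon(1-\bar p).$$
Lemma 3.2 thus applies to neutral measures with $\eta=0$.

**Iteration.** Suppose that an HB functional $H$ equals $\mathrm{OT}^{\tilde c}_\varepsilon$ on $\mathcal P\times\mathcal P$. Let $\mu^{(j)}$ be the neutral measure supported on the points of indices $0$ and $j$. Put
$$\mu_1=\mu^{(1)},\qquad\mu_{j+1}=\tfrac23\mu_j+\tfrac13\mu^{(j+1)},$$
and define $\nu_j$ likewise. Then $\mu_j(\{x_j^\pm\})\ge3w$, where $w=\bar p/(36N)$.

Perturb $\mu_j$ and $\nu_j$ in the directions $\xi=w(\delta_{x_j^+}-\delta_{x_j^-})$ and $\zeta=w(\delta_{y_j^+}-\delta_{y_j^-})$. For $|s|,|t|\le3$, the marginal densities of the above plan change only at index $j$, and by at most $6wr_jp_j^2/\bar p\le r_jp_j$. By (3.7) and (3.8), Lemma 3.1 applies with
$$P(s,t)=J_{f,g}(\mu_j+s\xi,\nu_j+t\zeta),\qquad\eta=2N\tau_j^2,\qquad|\sigma|=4\varepsilon w^2p_j^2r_j/\bar p\ge\kappa r_j,$$
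where $\kappa>0$ does not depend on $j$. Following it by Lemma 3.2 gives
$$\Delta_{\tau_{j+1}}(\mu_{j+1},\nu_{j+1})\le\Delta_{\tau_j}(\mu_j,\nu_j)-\kappa r_j+64N\tau_j .$$
Since $\sum r_j=\infty$ and $\sum\tau_j<\infty$, this contradicts $\Delta\ge0$. ∎

## 4 A homogeneous biconvex model

Formula (2.3) evaluates the standard model in a unit of mass selected from the inputs. We instead take a penalized supremum over all units, which preserves biconvexity. The penalty is built from
$$\theta(u,v)=\begin{cases}-uv&\text{if }\max(|u|,|v|)\le1,\\|u-v|-1&\text{otherwise.}\end{cases}$$
Up to a reflection and an additive constant, this is Burkholder's biconvex function on the real line [1]. Biconvexity is immediate: for $|v|\le1$, the function $\theta(\cdot,v)$ is continuous with successive slopes $-1,-v,1$, and for $|v|>1$ it equals $|\cdot-v|-1$. Moreover,
$$-1\le\theta(u,v)\le|u-v|,\qquad\theta(u,u)=-\min(u^2,1),\qquad\theta(u,v)\ge0\ \text{ if }uv\le0.$$

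**Definition 4.1.** Let $\Lambda>0$, and let $w:[0,\infty)\to[0,\Lambda]$ be non-decreasing with $W=\int_0^1w(s)\frac{\mathrm ds}s<\infty$. Set
$$\Theta(u,v)=-2\Lambda uv+\int_0^1\theta\Big(\frac us,\frac vs\Big)w(s)\,\mathrm ds .$$
The *homogenization* of a biconvex functional $F:\mathcal M\times\mathcal M\to\mathbb R$ is
$$H_F(\alpha,\beta)=\sup_{z>0}\frac{F(z\alpha,z\beta)+\Theta(za-1,zb-1)}z .$$

**Interpretation.** Taken alone, the term $-2\Lambda uv$ selects $z=1/\sqrt{ab}$, the normalization of HUROT. The integral pins $z$ more firmly when $a=b$. Biconvex functions with such a trace on the diagonal are provided by [9, Theorem 1.2]. The explicit formula gives the bounds we need.

**Proposition 4.2.** *Suppose that $F(\alpha,\beta)\le A(a+b)+\Lambda ab$ for some constant $A$. Suppose also that, for some $\eta\ge0$, all $\mu,\nu\in\mathcal P$ and all $z=1+u>0$,*
$$F(z\mu,z\nu)\le z\big(F(\mu,\nu)+\eta\big)+\Lambda u^2+|u|\,w(|u|).\tag{4.1}$$
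*Then $H_F$ is HB, and $F\le H_F\le F+\eta$ on $\mathcal P\times\mathcal P$.*

*Proof.* The functional $H_F$ is a supremum of biconvex functionals, and a change of variable in $z$ shows that it is homogeneous. Since $\theta(u,v)\le|u-v|$,
$$H_F(\alpha,\beta)\le\sup_{z>0}\Big[\frac{F(z\alpha,z\beta)}z+2\Lambda\Big(a+b-zab-\frac1z\Big)\Big]+W|a-b|,\tag{4.2}$$
which is finite by the growth assumption. On $\mathcal P\times\mathcal P$, the choice $z=1$ gives $H_F\ge F$.

For $0<|u|\le1$,
$$\int_0^1\min(u^2/s^2,1)\,w(s)\,\mathrm ds\ge u^2w(|u|)\int_{|u|}^1\frac{\mathrm ds}{s^2}\ge|u|\,w(|u|)-\Lambda u^2 .$$
For all other $u$, the last expression is non-positive. Hence $\Theta(u,u)\le-\Lambda u^2-|u|\,w(|u|)$ for every $u$, and (4.1) gives $H_F\le F+\eta$. ∎

The first application matches Theorem 3.3.

**Theorem 4.3.** *For every $\Omega$, $c$, $\varphi$ and $0<\eta\le\varepsilon$, there is a symmetric HB functional $H$ with $0\le H-\mathrm{OT}_\varepsilon\le\eta$ on $\mathcal P\times\mathcal P$ and*
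$$0\le H(\alpha,\beta)-\mathrm{OT}^{[H]}_\varepsilon(\alpha,\beta)\le C(a,b)\,\varepsilon+3\varepsilon\log\Big(\frac{6\varepsilon}\eta\Big)|a-b| .$$
*The constant $C(a,b)$ depends only on the masses and is at most $30$ on $[\frac12,2]^2$. In particular, in the setting of Theorem 3.3(2),*
$$L_\varepsilon(\eta)\asymp\varepsilon\log(\varepsilon/\eta)$$
*with universal constants, once $\eta/\varepsilon$ is below a universal threshold.*

*Proof.* Take $H=H_F$ with $F=\mathrm{OT}_\varepsilon$, $\Lambda=3\varepsilon$ and $w=3\varepsilon\mathbf 1_{[\eta/(6\varepsilon),\infty)}$. Then $W=3\varepsilon\log(6\varepsilon/\eta)$. The null plan gives $F\le\varphi(0)(a+b)+\varepsilon ab$. Lemma 2.1 and the inequality $z\log\frac1z\le1-z$ give
$$F(z\mu,z\nu)-zF(\mu,\nu)\le\varepsilon u^2+3\varepsilon|u| .$$
If $|u|<\eta/(6\varepsilon)$, then $3\varepsilon|u|\le z\eta$. So (4.1) holds and Proposition 4.2 applies.

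By homogeneity, it suffices to compare $H$ with $\mathrm{OT}^{[H]}_\varepsilon$ when $ab=1$. In that case $\mathrm{OT}^{[H]}_\varepsilon=F+\frac\varepsilon2(a+b-2)$. Since $-(a-1)(b-1)=a+b-2\ge0$, the choice $z=1$ gives
$$H\ge F+6\varepsilon(a+b-2)\ge\mathrm{OT}^{[H]}_\varepsilon.$$
In the other direction, (4.2) and Lemma 2.1 give
$$H\le F+6\varepsilon(a+b)+\varepsilon\sup_{z>0}\Big[(a+b+1)\log_+\frac1z-\frac6z\Big]+W|a-b| .$$
The supremum is finite, and it vanishes if $a+b\le\frac52$. Masses in $[\frac12,2]$ reduce to this case after division by $\sqrt{ab}\le2$, which gives the constant $30$. ∎

The second application is the converse of Theorem 3.6.

**Theorem 4.4.** *Suppose that $\varphi$ satisfies (D). For every $\Omega$, $c$, $\varepsilon>0$ and $\lambda>0$, some HB functional equals $\mathrm{OT}_\varepsilon$ on all pairs with $a=b=\lambda$.*

To reach $\eta=0$, we add to each dual functional a biaffine term that cancels its first-order inhomogeneity.

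*Proof.* By (2.2), we may take $\lambda=1$, provided we allow $c$ to be real-valued. Constants below depend only on $\varphi$, $\varepsilon$ and $\|c\|_\infty$.

**Bounded potentials.** Let $T(s)$ maximize $t\mapsto\psi(t)-\varepsilon e^{(t+s)/\varepsilon}$. This is the map used in the Sinkhorn update of [12]. The number $e^{(T(s)+s)/\varepsilon}$ is a supergradient of $\psi$ at $T(s)$, so monotonicity of supergradients shows that $T$ is 1-Lipschitz.

Fix $\mu,\nu\in\mathcal P$ and potentials whose dual value is at least $J_{0,0}(\mu,\nu)\ge-C$. Maximize $J_{f,g}(\mu,\nu)$ in $g$, then in $f$, using $T$. The resulting potentials are continuous, with oscillation at most $2\|c\|_\infty$. The function
$$p(x)=\int e^{(f(x)+g(y)-c(x,y))/\varepsilon}\,\mathrm d\nu(y)$$
satisfies $-f(x)\in\partial\varphi(p(x))$ for every $x$.

From $J_{f,g}\ge-C$ and $\psi(t)\le\min(t,\varphi(0))$, we obtain lower bounds on $\langle f,\mu\rangle$ and $\langle g,\nu\rangle$. We also obtain an upper bound on $\langle e^{(f\oplus g-c)/\varepsilon},\mu\otimes\nu\rangle$. With the oscillation bound, this gives a fixed $N$ such that
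$$|f|,|g|\le N,\qquad(p(x),-f(x))\in\Gamma_N\quad\text{for all }x.$$
Let $\mathcal F$ collect all triples $(f,g,p)$ obtained in this way, for all $\mu,\nu$. Define
$$F=\sup_{\mathcal F}\tilde J,\qquad\tilde J(\alpha,\beta)=J_{f,g}(\alpha,\beta)+\varepsilon(b-1)\langle p-1,\alpha\rangle .$$
Then $F$ is biconvex, equals $\mathrm{OT}_\varepsilon$ on $\mathcal P\times\mathcal P$, and satisfies $F\le C(a+b+ab)$.

**A Taylor bound.** Condition (D) implies $\omega_{2N}(0+)=0$. Choose $0<h_0\le N$ with $\omega_{2N}(h_0)<\frac1{2N}$. The graph of $\partial\varphi$ is a connected monotone curve, unbounded in both directions. Starting from a point of $\Gamma_N$, it cannot leave $\Gamma_{2N}$ before $q$ has moved by $h_0$.

For $|h|\le h_0$, the function $\psi$ therefore has a supergradient at $f(x)+h$ within $\omega_{2N}(|h|)$ of $p(x)$. It follows that
$$\psi(f+h)\ge\psi(f)+ph-|h|\,\omega_{2N}(|h|).\tag{4.3}$$

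**Verification of (4.1).** Take any triple in $\mathcal F$ and any $\mu,\nu\in\mathcal P$. With $z=1+u$ and $h=\varepsilon\log z$, direct substitution gives
$$\tfrac1z\tilde J(z\mu,z\nu)=\langle\psi(f)+\varepsilon up,\mu\rangle+\langle\psi(g),\nu\rangle-\varepsilon\langle e^{((f+h)\oplus g-c)/\varepsilon}-1,\mu\otimes\nu\rangle .$$
For $|u|$ below a fixed constant, we have $|h|\le\min(h_0,2\varepsilon|u|)$ and $0\le\varepsilon u-h\le\varepsilon u^2$. By (4.3), the right side is then at most
$$J_{f+h,g}(\mu,\nu)+N\varepsilon u^2+2\varepsilon|u|\,\omega_{2N}(2\varepsilon|u|).$$
For the remaining $u$, it is at most $J_{f,g}(\mu,\nu)+C|u|$, and $z|u|\le C'u^2$. Both dual values are at most $F(\mu,\nu)$.

Hence (4.1) holds with $\eta=0$, $w(s)=3\varepsilon\,\omega_{2N}(2\varepsilon s)$ and $\Lambda$ large. Condition (D) gives $W<\infty$, and Proposition 4.2 concludes the proof. ∎

## 5 Application to Optimal Transport with Boundary

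### 5.1 Setting and statement

Let $\Omega=(-1,1)\times(-2,2)$, $c(x,y)=\|x-y\|^2$ and $c_\partial(x)=\operatorname{dist}(x,\partial\Omega)^2$. We consider measures on $S=[-\frac14,\frac14]\times[-1,1]$, where $c_\partial(x)=(1-|x_1|)^2\in[\frac9{16},1]$.

Write $\hat\alpha=c_\partial\alpha$. In this section the role of the mass is played by the *total persistence*, so $a=m(\hat\alpha)$ and $b=m(\hat\beta)$. Lemmas 3.1 and 3.2 and Proposition 4.2 remain valid, since they use only that the mass is a positive linear form.

With $Q=c_\partial\oplus c_\partial-c$, define
$$F_\varepsilon(\alpha,\beta)=\inf_{\pi_1\le\alpha,\ \pi_2\le\beta}\ a+b-\langle Q,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi|\hat\alpha\otimes\hat\beta).$$
Then $F_0$ is the Figalli–Gigli cost $\mathrm{FG}$. Applying (2.3) to $F_\varepsilon$ gives Lacombe's regularization $\mathrm{FG}_\varepsilon$, whose Sinkhorn divergence is denoted by $\mathrm{SkFG}_\varepsilon$ [10, §5].

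Let $K=e^{-c/\varepsilon}$, which is a positive definite kernel. Write $K\chi=\int K(\cdot,y)\,\mathrm d\chi(y)$ and $\|\chi\|_K^2=\langle K\chi,\chi\rangle$. For equal arguments, the dual problem of [10, Prop. 5.6] is concave and symmetric in the two potentials. When $a=1$, it therefore reads
$$\mathrm{FG}_\varepsilon(\alpha,\alpha)=\sup_{f\le c_\partial}\ 2\langle f,\alpha\rangle-\varepsilon\|e^{f/\varepsilon}\hat\alpha\|_K^2+\varepsilon.\tag{5.1}$$
By weak duality, $f$ may range over all bounded measurable functions below $c_\partial$.

Lemma 2.1 holds for $F_\varepsilon$, because every feasible plan has mass at most $\frac{16}9\min(a,b)\le a+b$. Lemma 2.2 holds for $\mathrm{FG}_\varepsilon-\mathrm{FG}$, as explained in the appendix.

**Theorem 5.1.** *Let $\eta_\varepsilon\ge0$ tend to $0$ with $\varepsilon$. The following are equivalent.*

1. *There are HB functionals $H_\varepsilon$ on pairs of measures on $S$ such that $|H_\varepsilon-\mathrm{SkFG}_\varepsilon|\le\eta_\varepsilon$ whenever $a=b=1$, and $H_\varepsilon\to\mathrm{FG}$ pointwise as $\varepsilon\to0$.*
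2. *$\varepsilon\log(1/\eta_\varepsilon)\to0$.*

*If the second condition fails, in particular if $\eta_\varepsilon=0$, convergence already fails at one of the pairs $(\delta_x,\frac12\delta_y)$ and $(\delta_x,\frac32\delta_y)$, where $y=-x=(0,1/\sqrt2)$.*

Debiasing adds convex self-transport terms, which could mask the bilinear interaction. We use a perturbation oscillating at scale $\varepsilon$. The self-transport terms see it only through a Gaussian of width $\sqrt\varepsilon$, so they are affine up to an exponentially small error. The cross term does detect it, through the ridge of $c_\partial$.

### 5.2 Proof of Theorem 5.1

**The second condition implies the first.** The functional $F_\varepsilon$ is biconvex, by joint convexity of KL. It satisfies Lemma 2.1 and $F_\varepsilon\le a+b+\varepsilon ab$. The proof of Theorem 4.3 therefore applies, with $\eta=\min(\eta_\varepsilon,\varepsilon)$. It gives HB functionals $\tilde H_\varepsilon$ that are within $\eta_\varepsilon$ of $\mathrm{FG}_\varepsilon$ when $a=b=1$, and such that $\tilde H_\varepsilon-\mathrm{FG}_\varepsilon\to0$ pointwise.

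As in [7], substitute $\chi=e^{f/\varepsilon}\hat\alpha$ in (5.1). The objective becomes
$$2\varepsilon\int\log\frac{\mathrm d\chi}{\mathrm d\hat\alpha}\,\mathrm d\alpha-\varepsilon\|\chi\|_K^2+\varepsilon,$$
which is jointly concave in $(\chi,\alpha)$. The constraint $\chi\le e^{c_\partial/\varepsilon}\hat\alpha$ is linear. Thus $\alpha\mapsto\mathrm{FG}_\varepsilon(\alpha,\alpha)$ is concave on $\{a=1\}$, and everywhere by homogeneity. The functionals
$$H_\varepsilon(\alpha,\beta)=\tilde H_\varepsilon(\alpha,\beta)-\tfrac12\mathrm{FG}_\varepsilon(\alpha,\alpha)-\tfrac12\mathrm{FG}_\varepsilon(\beta,\beta)$$
are therefore HB. They have the required accuracy, and they converge to $\mathrm{FG}$ by Lemma 2.2.

**The first condition implies the second.** Suppose that the second condition fails. Then $\eta_\varepsilon\le e^{-\kappa/\varepsilon}$ along a sequence $\varepsilon\to0$, for some $0<\kappa\le\frac1{16}$. Let $H_\varepsilon$ be HB functionals with this accuracy.

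*Step 1: the cross term.* For $|u|,|v|\le\frac14$, consider the two segments of $S$ given by
$$x(u)=\Big(u,-\frac{2-u}{\sqrt8}\Big),\qquad y(v)=\Big(v,\frac{2-v}{\sqrt8}\Big).$$
They pass through $x=x(0)$ and $y=y(0)$. Between them,
$$Q(u,v)=-2|u|-2|v|+u+v+2uv-\tfrac18(u+v)^2\le0.$$
Hence $\mathrm{FG}(\alpha,\beta)=a+b$ for $\alpha$ on the first segment and $\beta$ on the second. If $a=b=1$, the unconstrained minimizer $e^{Q/\varepsilon}\hat\alpha\otimes\hat\beta$ is feasible, because $c_\partial\le1$. Therefore
$$\mathrm{FG}_\varepsilon(\alpha,\beta)=2+\varepsilon-\varepsilon\langle e^{Q/\varepsilon},\hat\alpha\otimes\hat\beta\rangle.\tag{5.2}$$
We identify each segment with $[-\frac14,\frac14]$. On either one, $K(u,u')=e^{-9(u-u')^2/(8\varepsilon)}$.

*Step 2: an oscillating perturbation.* Let $\gamma_0(t)=\int\phi(r)\sin(rt)\,\mathrm dr$, where $\phi\ge0$ is smooth, supported in $(1,2)$, and normalized so that $\|\gamma_0\|_{L^1}=\frac19$. This is an odd Schwartz function whose Fourier transform vanishes on $[-1,1]$. Moreover,
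$$I=\int e^{-2|t|+t}\gamma_0(t)\,\mathrm dt=\int\phi(r)\Big(\frac r{1+r^2}-\frac r{9+r^2}\Big)\mathrm dr>0.$$
Define the signed measure
$$\mathrm d\gamma(u)=\varepsilon^{-1}\gamma_0(u/\varepsilon)\,e^{-u^2/\varepsilon}\,\mathbf 1_{|u|\le1/4}\,\mathrm du .$$
We claim that
$$\|\gamma\|_K^2\le e^{-1/(16\varepsilon)}.\tag{5.3}$$
Removing the indicator changes $K\gamma(u')$ by at most $\frac19e^{-1/(16\varepsilon)}$. In the variable $t=u/\varepsilon$, the product $K(u,u')e^{-u^2/\varepsilon}$ equals $Be^{-17\varepsilon(t-t')^2/8}$ for some $t'$ and some $0<B\le1$. This is $B\,\mathbb E\,e^{iR(t-t')}$, where $R$ is a centered Gaussian of variance $17\varepsilon/4$. Its integral against $\gamma_0$ is therefore at most $\frac19\mathbb P(|R|>1)\le\frac29e^{-2/(17\varepsilon)}$ in absolute value. So $\|K\gamma\|_\infty\le\frac13e^{-1/(16\varepsilon)}$, and (5.3) follows.

For $|s|\le3$, define non-negative measures on the first segment by
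$$\chi_s=Z(\delta_0+3|\gamma|+s\gamma),\qquad k_0=K\chi_0,\qquad\alpha_s=k_0\,\chi_s,$$
where $Z>0$ gives $\alpha_0$ unit persistence. Since $c_\partial k_0$ is even and $\gamma$ is odd, every $\alpha_s$ has unit persistence. Let $\beta_s$ be the mirror image of $\alpha_s$ on the second segment.

As $\varepsilon\to0$, dominated convergence gives $Z\to\frac34$ and $k_0(\varepsilon t)\to1$ for each $t$, with $k_0$ uniformly bounded. In particular, $\alpha_0(\{x\})\to\frac34$. For the same reason, the coefficient $\sigma_\varepsilon$ of $st$ in (5.2), evaluated at $(\alpha_s,\beta_t)$, satisfies
$$\sigma_\varepsilon/\varepsilon\to-\tfrac9{16}I^2.\tag{5.4}$$

*Step 3: the self-transport terms.* Put $f_0=-\varepsilon\log(c_\partial k_0)$. Since $k_0(u)\ge Ze^{-9u^2/(8\varepsilon)}$, we have $f_0\le\frac9{128}+O(\varepsilon)\le c_\partial$ on the segment for small $\varepsilon$. Consider the affine function
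$$A(s)=2\langle f_0,\alpha_s\rangle+\varepsilon\|\chi_0\|_K^2-2\varepsilon\langle k_0,\chi_s\rangle+\varepsilon .$$
As $e^{f_0/\varepsilon}\hat\alpha_s=\chi_s$, using $f_0$ in (5.1) gives
$$\mathrm{FG}_\varepsilon(\alpha_s,\alpha_s)\ge A(s)-\varepsilon s^2Z^2\|\gamma\|_K^2.$$
Conversely, for any $f$ and $\chi=e^{f/\varepsilon}\hat\alpha_s$, we have $\|\chi\|_K^2\ge2\langle k_0,\chi\rangle-\|\chi_0\|_K^2$ and
$$\langle k_0,\chi\rangle=\langle e^{(f-f_0)/\varepsilon},\alpha_s\rangle\ge\langle k_0,\chi_s\rangle+\tfrac1\varepsilon\langle f-f_0,\alpha_s\rangle .$$
Inserting these in (5.1) gives $\mathrm{FG}_\varepsilon(\alpha_s,\alpha_s)\le A(s)$. By symmetry, the same bounds hold for $\beta_s$.

*Step 4: conclusion.* By (5.2), (5.3) and Step 3, Lemma 3.1 applies to $H_\varepsilon$ for small $\varepsilon$, with $\sigma=\sigma_\varepsilon$ and $\eta=2e^{-\kappa/\varepsilon}$. Take $n=\lfloor\kappa/(3\varepsilon)\rfloor$. Since $\log16<3$, we have $16^n\eta\to0$. Along our sequence, (3.2) and (5.4) then give
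$$\liminf\Delta_{1/8}(\alpha_0,\beta_0)\ge\tfrac3{16}\kappa I^2>0.$$

For small $\varepsilon$, we have $\alpha_0\ge\frac23\delta_x$ and $\beta_0\ge\frac23\delta_y$, and both Dirac masses have unit persistence. By Lemma 2.2 and Step 1, $H_\varepsilon=a+b+o(1)$ uniformly on pairs of unit persistence carried by the two segments. Lemma 3.2 therefore yields
$$\liminf\Delta_{1/2}(\delta_x,\delta_y)\ge\tfrac3{16}\kappa I^2 .$$
But $\mathrm{FG}(\delta_x,b\delta_y)=1+b$ is affine in $b$, and $H_\varepsilon(\delta_x,\delta_y)\to2$. Convergence to $\mathrm{FG}$ must thus fail at $b=\frac12$ or at $b=\frac32$. ∎

## 6 Discussion

Homogeneous regularization was designed mainly for penalties with a cut-off. In the settings above, its loss of convexity cannot be repaired by another normalization or mass bias: exact agreement at unit mass is impossible for the TV cost, and it prevents convergence for the Sinkhorn divergence with boundary. The obstruction is only logarithmic, however. Accuracy $\varepsilon^k$ at unit mass, for $k\ge2$, costs $O(k\varepsilon\log\frac1\varepsilon)$ at nearby masses, and the model of Theorem 4.3 is a one-parameter supremum of standard Sinkhorn problems. Our lower bounds do not restrict regularizations that depart further from the entropic values at unit mass.

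Three questions remain open. The example in Theorem 3.6 is infinite-dimensional, and a condition weaker than (D) might suffice for the quadratic cost in a fixed dimension. We do not know whether the TV Sinkhorn divergence has an exact HB extension from probability measures at fixed $\varepsilon$. Finally, Theorem 5.1 uses a ridge of the distance to the boundary, so it does not cover the half-plane of persistence diagrams.

## A Delayed proofs

*Proof of Lemma 2.1.* By (2.2), it suffices to show that the infimum in (2.1) can be restricted to plans of mass at most $a+b+ab$. Let $\pi=r\,\alpha\otimes\beta$ have marginal densities $p(x)$ and $p'(y)$. Replace $r$ by
$$\tilde r=\max\Big(\frac r{\max(p,1)},\ \frac r{\max(p',1)},\ \min(r,1)\Big).$$
The three entries have integrals at most $a$, $b$ and $ab$. We have $\min(r,1)\le\tilde r\le r$, and the new first marginal density lies between $\min(p,1)$ and $p$. The same holds for the second marginal. Since $c\ge0$ and entropy functions are non-decreasing on $[1,\infty)$, no term of the objective increases. ∎

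*Proof of Lemma 2.2.* The lower bound holds because the regularization term is non-negative. For the upper bound, we use the block approximation of [3].

The problem $\mathrm{OT}_0$ can be restricted to plans with $\pi_1\le\alpha$ and $\pi_2\le\beta$. Indeed, removing the excess of one marginal saves at least as much as it costs on the other. On such plans, the objective is $\rho(a+b)+\langle c-2\rho,\pi\rangle$.

Partition $\Omega$ into $n\le C\varepsilon^{-d}$ cells $A_i$ of diameter at most $\varepsilon$. Write $\alpha_i=\alpha(A_i)$, $\beta_j=\beta(A_j)$ and $\pi_{ij}=\pi(A_i\times A_j)$. Replace $\pi$ by
$$\sum_{i,j:\ \pi_{ij}>0}\frac{\pi_{ij}}{\alpha_i\beta_j}\ \alpha|_{A_i}\otimes\beta|_{A_j}.$$
The marginal constraints are preserved, and the objective changes by at most $C\varepsilon a$. Since $\pi_{ij}\le\sqrt{\alpha_i\beta_j}$, the regularization term of this plan, divided by $\varepsilon$, is at most
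$$\frac12\sum_i\alpha_i\log\frac a{\alpha_i}+\frac12\sum_j\beta_j\log\frac b{\beta_j}+\frac{a+b}2\le\frac{a+b}2(1+\log n).$$
This proves the lemma.

The same plan works for $\mathrm{FG}_\varepsilon$ on $S$. There $Q$ is Lipschitz, and the weight $c_\partial\in[\frac9{16},1]$ changes the last estimate by at most $C(a+b)$. ∎
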